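# A Short Stability Proof for Economic MPC with a Cyclic Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence and stability theorems of Wildhagen, Müller and Allgöwer for economic model predictive control with a cyclic horizon, under their dissipativity and terminal conditions. Past and predicted inputs are treated as one sequence, whose cost the controller never increases. This yields a single estimate, which implies convergence for any feasible starting sequence and stability for the empty one. Provided that minimizers exist, the input set need not be compact. Stability is uniform along the optimal set if the rotated terminal cost tends to zero uniformly there, in particular if that set is compact. In this case, the maximum horizon need not be a multiple of the cycle length. An example shows that uniformity can fail for an unbounded optimal set, even under all the original hypotheses.

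## 1 Introduction

Economic model predictive control (MPC) minimizes a stage cost that need not measure the distance to any target. The best long-run behavior may then be a steady state, a periodic orbit or a motion in a more general invariant set. Whether the closed loop approaches this set, and stays near it when started nearby, requires proof.

For a constant horizon with terminal conditions, such proofs were given for steady states ([1, 2]), for general sets ([5]) and recently for possibly non-minimal periodic orbits ([9]). Cyclic horizons, which permit terminal regions that are only revisited every few steps, were studied for stabilizing MPC in [7] and [8]. Wildhagen, Müller and Allgöwer [15] combined the two settings and obtained results on convergence, average performance and asymptotic stability. The related work [13, 14] on networked control concentrates on convergence, which it derives from rotated cost functions as in [15].

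The stability proof in [15] uses the value function of a second, rotated optimal control problem as a Lyapunov function. Recursive feasibility is taken from [7], and the decrease is checked separately within and between cycles. An upper bound is then built in three steps: a $\mathcal K_\infty$ bound on the rotated terminal cost ([1]), monotonicity in the horizon by dynamic programming ([11]), and an extension to the whole feasible set by a local boundedness argument ([12]).

In this note, one induction and one telescoping sum replace that chain. We never estimate a value function or construct a comparison function, and our proofs invoke no external MPC result. The ingredients are known. Appending the terminal controller is the classical device of stabilizing MPC ([10]), and the telescoping sum is the cost rotation of [1, 2]. Following the cost of a complete trajectory, past included, is how cost improvement is proved for rollout algorithms (see [3, Proposition 2.1]). Bounds on the accumulated closed-loop cost appear in [6] and, for an unconstrained plant controlled over a network, in [16] (see [14, Theorem 3]). Our contribution is to arrange these ideas so that feasibility, convergence and stability all follow from the same lemma.

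Two statements of [15] need a qualification on unbounded sets. The stability in [15, Theorem 3] holds at every point of the optimal set, but it need not be uniform along an unbounded one, although the proof there asserts this. The performance bound in [15, Theorem 2] can fail if the terminal cost is unbounded below. We give a counterexample in each case.

Section 2 fixes the setting. Section 3 proves the lemma and deduces convergence and performance, and Section 4 treats stability. Section 5 returns to the networked control example of [15]. Assumptions and theorems carry the same numbers as their counterparts in [15].

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb I_{[a,b]}$ and $\mathbb I_{\ge a}$ for the integers in $[a,b]$ and $[a,\infty)$, and $\|x\|_A$ for the Euclidean distance from $x$ to a set $A$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Empty sums are zero.

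### 2.2 General Setup

The system and its constraints are
$$x(k+1)=f(x(k),u(k)),\qquad (x(k),u(k))\in\mathbb Z\subseteq\mathbb X\times\mathbb U,$$
with closed sets $\mathbb X\subseteq\mathbb R^n$ and $\mathbb U\subseteq\mathbb R^m$. A closed terminal region $\mathbb X_f\subseteq\mathbb X$ is given. The map $f:\mathbb Z\to\mathbb X$, the stage cost $\ell:\mathbb Z\to\mathbb R$ and the terminal cost $V_f:\mathbb X_f\to\mathbb R$ are continuous.

An input sequence $v$ applied at $x$ generates states $x_v(x,i)$. It is *admissible* if every state-input pair lies in $\mathbb Z$. The number $\ell^*_{av}\in\mathbb R$ is the infimum of $\liminf_{K\to\infty}\frac1K\sum_{i=0}^{K-1}\ell(x_v(x,i),v(i))$ over all $x\in\mathbb X$ and all infinite admissible $v$.

Fix a cycle length $M\in\mathbb I_{\ge1}$ and a maximum horizon $\hat N\in\mathbb I_{\ge M}$. The horizon at time $k$ is $N(k):=\hat N-(k\bmod M)\ge1$, so the prediction ends at time
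$$k+N(k)=\hat N+M\lfloor k/M\rfloor. \tag{1}$$
Let
$$V(x,v,N):=\sum_{i=0}^{N-1}\ell(x_v(x,i),v(i))+V_f(x_v(x,N)).$$
Problem $\mathbb P(x,k)$ is to minimize $V(x,v,N(k))$ over the admissible $v$ of length $N(k)$ with $x_v(x,N(k))\in\mathbb X_f$. As in [15], we take the minimum to be attained whenever the problem is feasible.

From now on, $x(k)$ and $u(k)$ refer to the closed loop: $u(k)$ is the first entry of a minimizer of $\mathbb P(x(k),k)$. All results hold for every choice of minimizers. The set of states $x$ for which $\mathbb P(x,0)$ is feasible is $\mathcal X_{\hat N}$.

**Assumption 1** (strict dissipativity). There are a nonempty control invariant set $\bar{\mathbb X}\subseteq\mathbb X$, a continuous $\lambda:\mathbb X\to[0,\infty)$ and $\rho\in\mathcal K_\infty$ such that, on $\mathbb Z$,
$$L(x,u):=\ell(x,u)-\ell^*_{av}+\lambda(x)-\lambda(f(x,u))\ \ge\ \rho(\|x\|_{\bar{\mathbb X}}).$$

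## 3 Convergence and Performance

The terminal conditions concern a whole cycle of $M$ steps.

**Assumption 2.** There are control laws $\kappa_0,\dots,\kappa_{M-1}$ which, applied in turn from any $x\in\mathbb X_f$, generate an admissible input sequence whose final state $x_\kappa(x,M)$ lies in $\mathbb X_f$.

We call this input sequence the *terminal cycle* at $x$ and denote its states by $x_\kappa(x,i)$.

**Assumption 3.** For every $x\in\mathbb X_f$,
$$\sum_{i=0}^{M-1}\Big(\ell\big(x_\kappa(x,i),\kappa_i(x_\kappa(x,i))\big)-\ell^*_{av}\Big)+V_f(x_\kappa(x,M))\le V_f(x).$$

Rather than shifting the prediction at each step, we let all input sequences start at time $0$.

**Definition 1.** Given $x(0)$, a *plan* is an admissible input sequence $v$ of any length $T\ge0$ that steers $x(0)$ into $\mathbb X_f$ at time $T$. Its *cost* is
$$W(v):=V(x(0),v,T)-T\ell^*_{av}.$$

Thus $x(0)\in\mathcal X_{\hat N}$ means that a plan of length $\hat N$ exists. If $x(0)\in\mathbb X_f$, the empty sequence is a plan of cost $V_f(x(0))$.

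**Lemma 1.** Let Assumptions 2 and 3 hold, and let $v$ be a plan of length $\hat N-jM$ for some $j\in\mathbb I_{\ge0}$. Then, for every $k\in\mathbb I_{\ge0}$, problem $\mathbb P(x(k),k)$ is feasible, and there is a plan $v_k$ of length $k+N(k)$ that begins with $u(0),\dots,u(k-1)$ and satisfies $W(v_k)\le W(v)$.

*Proof.* By Assumptions 2 and 3, appending a terminal cycle to a plan gives a plan that is $M$ steps longer and costs no more. Appending $j$ cycles to $v$ gives $v_0$.

Given $v_k$, its last $N(k)$ inputs are feasible for $\mathbb P(x(k),k)$. They enter $W(v_k)$ only through the summand $V(x(k),\cdot,N(k))$, so replacing them by the controller's minimizer does not increase the cost. The resulting plan begins with $u(0),\dots,u(k)$. By (1), it has the length required of $v_{k+1}$ or is $M$ steps short, in which case we append one cycle. ∎

To turn this into a bound on the states, put $\bar V_f:=V_f+\lambda$ on $\mathbb X_f$.

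**Assumption 4.** The function $\bar V_f$ is nonnegative, and its zero set is $\bar{\mathbb X}$. In particular, $\bar{\mathbb X}\subseteq\mathbb X_f$.

**Theorem 1.** Let Assumptions 1–4 hold and $x(0)\in\mathcal X_{\hat N}$. Then $\mathbb P(x(k),k)$ is feasible for every $k$, and $\|x(k)\|_{\bar{\mathbb X}}\to0$. Moreover, every plan $v$ of length $\hat N-jM$, $j\in\mathbb I_{\ge0}$, satisfies
$$\sum_{k=0}^{\infty}\rho(\|x(k)\|_{\bar{\mathbb X}})\le\lambda(x(0))+W(v). \tag{2}$$

*Proof.* A plan of length $\hat N$ exists, so Lemma 1 gives feasibility. Along any plan $w$ with states $x_0,\dots,x_T$, the storage terms in $L$ telescope:
$$\sum_{i=0}^{T-1}L(x_i,w(i))+\bar V_f(x_T)=\lambda(x(0))+W(w). \tag{3}$$
Take $w=v_k$ from Lemma 1, for which $T>k$ and $x_i=x(i)$ when $i\le k$. The left side is at least $\sum_{i=0}^{k}\rho(\|x(i)\|_{\bar{\mathbb X}})$ by Assumptions 1 and 4. The right side is at most $\lambda(x(0))+W(v)$. Letting $k\to\infty$ proves (2). The series therefore converges, so its terms tend to zero, and so does $\|x(k)\|_{\bar{\mathbb X}}$. ∎

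The lemma also gives the average performance, without dissipativity. This result is not used later.

**Theorem 2.** Let Assumptions 2 and 3 hold, let $\ell$ and $V_f$ be bounded below, and let $x(0)\in\mathcal X_{\hat N}$. Then
$$\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\ell(x(k),u(k))\le\ell^*_{av}.$$

*Proof.* Choose $C\ge0$ with $\ell-\ell^*_{av}\ge-C$ and $V_f\ge-C$, and a plan $v$ of length $\hat N$. By Lemma 1,
$$\sum_{k=0}^{K-1}\big(\ell(x(k),u(k))-\ell^*_{av}\big)-(\hat N+1)C\le W(v_K)\le W(v).$$
Divide by $K$ and let $K\to\infty$. ∎

**Remark 1.** In [15, Theorem 2], $\ell$ is bounded but no bound on $V_f$ is imposed, and this does not suffice. Take $\mathbb X=\mathbb X_f=\mathbb R$, $\mathbb U=[0,1]$, $\mathbb Z=\mathbb X\times\mathbb U$, $\hat N=M=1$ and
$$f(x,u)=x+u,\qquad \ell(x,u)=u,\qquad V_f(x)=-2x.$$
Then $\ell^*_{av}=0$, and Assumptions 2 and 3 hold with $\kappa_0=0$. The objective equals $-2x-u$, so the controller always applies $u=1$ and its average cost is $1$.

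## 4 Asymptotic Stability

Stability will follow by inserting the empty plan into (2). Since $\bar{\mathbb X}$ may be unbounded, we distinguish two notions of stability of a closed set (cf. [4]). As in [15], the initial time is $0$.

**Definition 2.** The set $\bar{\mathbb X}$ is *stable* if for all $\epsilon>0$ and $\bar x\in\bar{\mathbb X}$ there is $\delta>0$ such that every $x(0)\in\mathbb X$ with $\|x(0)-\bar x\|<\delta$ lies in $\mathcal X_{\hat N}$ and gives $\|x(k)\|_{\bar{\mathbb X}}<\epsilon$ for all $k$. Stability is *uniform along $\bar{\mathbb X}$* if $\delta$ can be chosen independently of $\bar x$. A stable set is *asymptotically stable with region of attraction $\mathcal X_{\hat N}$* if $\|x(k)\|_{\bar{\mathbb X}}\to0$ for all $x(0)\in\mathcal X_{\hat N}$.

Write $\mathcal T_\delta:=\{x\in\mathbb X\mid\|x\|_{\bar{\mathbb X}}<\delta\}$.

**Assumption 5.** There is $a>0$ with $\mathcal T_a\subseteq\mathbb X_f$.

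This restates part b) of [15, Assumption 5]. Part a), that $\mathbb X_f$ has interior points, is not needed. Neither is the compactness of $\mathbb U$ required in [15, Theorem 3].

**Theorem 3.** Let Assumptions 1–5 hold and $\hat N=JM$, $J\in\mathbb I_{\ge1}$. Then $\bar{\mathbb X}$ is asymptotically stable with region of attraction $\mathcal X_{\hat N}$. Stability is uniform along $\bar{\mathbb X}$ if
$$\sup\{\bar V_f(x)\mid x\in\mathcal T_\delta\}\to0\quad\text{as }\delta\to0, \tag{4}$$
and (4) holds whenever $\bar{\mathbb X}$ is compact.

*Proof.* Convergence is Theorem 1. For $x(0)\in\mathbb X_f$, the empty sequence is a plan of length $0=\hat N-JM$. Hence $x(0)\in\mathcal X_{\hat N}$ by Lemma 1, and (2) gives
$$\rho(\|x(k)\|_{\bar{\mathbb X}})\le\bar V_f(x(0))\qquad\text{for all }k. \tag{5}$$
Let $\epsilon>0$ and $\bar x\in\bar{\mathbb X}$, so that $\bar V_f(\bar x)=0$. By Assumption 5 and continuity, there is $\delta>0$ such that every $x(0)\in\mathbb X$ within distance $\delta$ of $\bar x$ lies in $\mathbb X_f$ and has $\bar V_f(x(0))<\rho(\epsilon)$. Then (5) gives $\|x(k)\|_{\bar{\mathbb X}}<\epsilon$. Under (4), one $\delta$ serves all $\bar x$.

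Finally, if $\bar{\mathbb X}$ is compact, so is $\{x\in\mathbb X_f\mid\|x\|_{\bar{\mathbb X}}\le1\}$. Uniform continuity of $\bar V_f$ on this set gives (4). ∎

**Remark 2.** The proof in [15] obtains uniformity from its Lemma 2, which asserts $\bar V_f(x)\le\alpha(\|x\|_{\bar{\mathbb X}})$ for some $\alpha\in\mathcal K_\infty$. Whenever that bound holds, so does (4), and Theorem 3 gives the same conclusion.

For unbounded $\bar{\mathbb X}$, both the bound and uniformity can fail. Take $x=(p,q,s)\in\mathbb X=\mathbb X_f=\mathbb R^3$, $\mathbb U=\{0\}$, $\mathbb Z=\mathbb X\times\mathbb U$, $\hat N=M=1$ and
$$f(x,0)=(p,0,pq),\qquad\ell(x,0)=q^2+s^2,\qquad V_f(x)=(1+p^2)q^2+s^2.$$
Here $\ell^*_{av}=0$ and $\ell(x,0)+V_f(f(x,0))=V_f(x)$. All hypotheses of [15, Theorem 3] hold with $\bar{\mathbb X}=\mathbb R\times\{0\}\times\{0\}$, $\lambda=0$ and $\rho(t)=t^2$. Yet for every $t>0$, the state $(1/t,t,0)$ is at distance $t$ from $\bar{\mathbb X}$, while its successor $(1/t,0,1)$ is at distance $1$.

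Other plans give further results. A truncated terminal cycle removes the divisibility condition on $\hat N$.

**Corollary 1.** Let Assumptions 1–5 and (4) hold. Then, for every $\hat N\in\mathbb I_{\ge M}$, the set $\bar{\mathbb X}$ is asymptotically stable with region of attraction $\mathcal X_{\hat N}$, and stability is uniform along $\bar{\mathbb X}$.

*Proof.* Convergence is again Theorem 1. Given $\epsilon>0$, use (4) to choose $\eta\in(0,a]$ with $\bar V_f<\rho(\epsilon)/2$ on $\mathcal T_\eta$, and then $\delta\in(0,\eta]$ with $\bar V_f<\rho(\eta)$ on $\mathcal T_\delta$.

Let $x(0)\in\mathcal T_\delta$, and let $w$ be its terminal cycle, with states $x_0,\dots,x_M$. By (3) and Assumptions 3 and 4,
$$\sum_{i=0}^{M-1}L(x_i,w(i))\le\bar V_f(x(0))<\rho(\eta).$$
For $r:=\hat N\bmod M$, Assumption 1 now gives $x_r\in\mathcal T_\eta\subseteq\mathbb X_f$. The first $r$ inputs of $w$ therefore form a plan $v$, and by (3),
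$$\lambda(x(0))+W(v)=\sum_{i=0}^{r-1}L(x_i,w(i))+\bar V_f(x_r)\le\bar V_f(x(0))+\bar V_f(x_r)<\rho(\epsilon).$$
Lemma 1 gives $x(0)\in\mathcal X_{\hat N}$, and (2) gives $\|x(k)\|_{\bar{\mathbb X}}<\epsilon$ for all $k$. ∎

## 5 Application: Control over Network

Estimate (2) does not use Assumption 5, which helps in the token-bucket example of [15]. There, the state $x=(x_p,u_s,\beta)$ comprises a plant state, a held input and a bucket level. The input $(u_c,\gamma)$ comprises a new control value and a transmission decision. With $u_p:=\gamma u_c+(1-\gamma)u_s$, the dynamics and stage cost are
$$x_p^+=Ax_p+Bu_p,\qquad u_s^+=u_p,\qquad\beta^+=\min\{\beta+g-\gamma c,\,b\},$$
$$\ell=x_p^\top Qx_p+u_p^\top Ru_p,$$
where $1\le g\le c\le b$ are integers and $Q,R>0$. The constraint sets are $\mathbb X=\mathbb X_p\times\mathbb U_p\times\mathbb I_{[0,b]}$ and $\mathbb U=\mathbb U_p\times\{0,1\}$, with $\mathbb X_p$ and $\mathbb U_p$ closed and containing the origin. The set $\mathbb Z$ consists of the pairs in $\mathbb X\times\mathbb U$ whose successor lies in $\mathbb X$, and $M=\lceil c/g\rceil$.

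Put $z:=(x_p,u_s)$ and $\bar{\mathbb X}:=\{x\in\mathbb X\mid z=0\}$, so that $\|x\|_{\bar{\mathbb X}}=\|z\|$ on $\mathbb X$. We have $\ell^*_{av}=0$. As in [15], the storage function $\lambda=u_s^\top Su_s$ with $0<S<R$ gives $L\ge x_p^\top Qx_p+u_s^\top Su_s$. Thus Assumption 1 holds with a quadratic $\rho$. The terminal ingredients of [15] have the form
$$V_f=x_p^\top Px_p,\qquad\mathbb X_f=\bar{\mathbb X}\cup\{x\in\mathbb X\mid x_p^\top Px_p\le d,\ \beta\ge c-g\}$$
with $P>0$, so Assumption 4 holds as well.

Assumption 5 generally fails at low bucket levels. Accordingly, stability is shown in [15] for initial states with $\beta(0)\ge c-g$ or $z(0)=0$, assuming $\hat N=JM$ and compact $\mathbb U_p$. A plan that never transmits avoids these three restrictions.

**Corollary 2.** In this example, suppose that $0\in\operatorname{int}\mathbb X_p$, that $d>0$, and that the terminal ingredients satisfy Assumptions 2 and 3. Then, for every $\hat N\in\mathbb I_{\ge M}$, the set $\bar{\mathbb X}$ is asymptotically stable with region of attraction $\mathcal X_{\hat N}$, and stability is uniform along $\bar{\mathbb X}$.

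*Proof.* Let $v$ consist of $\hat N$ inputs $(0,0)$. Along $v$, the held input is constant, the plant states depend linearly on $z(0)$, and the final bucket level is at least $\min\{Mg,b\}\ge c$. Hence $v$ is a plan whenever $\|z(0)\|$ is small enough, regardless of $\beta(0)$. The quantity $\lambda(x(0))+W(v)$ is a quadratic form in $z(0)$. For these initial states, (2) therefore gives
$$\sum_{k=0}^\infty\|z(k)\|^2\le C\|z(0)\|^2$$
with $C$ independent of $x(0)$. This proves stability, uniformly along $\bar{\mathbb X}$, and Theorem 1 gives convergence. ∎

## References

[1] R. Amrit, J. B. Rawlings, and D. Angeli. Economic optimization using model predictive control with a terminal cost. *Annual Reviews in Control*, 35(2):178–186, 2011.

[2] D. Angeli, R. Amrit, and J. B. Rawlings. On average performance and stability of economic model predictive control. *IEEE Transactions on Automatic Control*, 57(7):1615–1626, 2012.

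[3] D. Bertsekas. Constrained multiagent rollout and multidimensional assignment with the auction algorithm. arXiv:2002.07407, 2020.

[4] N. P. Bhatia and G. P. Szegő. *Stability Theory of Dynamical Systems*. Springer, 1970.

[5] Z. Dong and D. Angeli. Analysis of economic model predictive control with terminal penalty functions on generalized optimal regimes of operation. *International Journal of Robust and Nonlinear Control*, 28(16):4790–4815, 2018.

[6] L. Grüne and A. Panin. On non-averaged performance of economic MPC with terminal conditions. In *Proc. 54th IEEE Conference on Decision and Control*, 2015.

[7] M. Kögel and R. Findeisen. Stability of NMPC with cyclic horizons. In *Proc. 9th IFAC Symposium on Nonlinear Control Systems*, pages 809–814, 2013.

[8] M. Lazar and V. Spinu. Finite-step terminal ingredients for stabilizing model predictive control. In *Proc. 5th IFAC Conference on Nonlinear Model Predictive Control*, 2015.

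[9] J. Mair, L. Schwenkel, M. A. Müller, and F. Allgöwer. On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation. arXiv:2604.12840, 2026.

[10] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert. Constrained model predictive control: Stability and optimality. *Automatica*, 36(6):789–814, 2000.

[11] J. B. Rawlings and D. Q. Mayne. *Model Predictive Control: Theory and Design*. Nob Hill Publishing, 2009.

[12] J. B. Rawlings and D. Q. Mayne. Postface to *Model Predictive Control: Theory and Design*, 2012.

[13] S. Wildhagen and F. Allgöwer. Scheduling and control over networks using MPC with time-varying terminal ingredients: extended version. arXiv:1911.10780, 2019.

[14] S. Wildhagen, F. Dürr, and F. Allgöwer. Rollout event-triggered control: reconciling event- and time-triggered control. arXiv:2108.02994, 2021.

[15] S. Wildhagen, M. A. Müller, and F. Allgöwer. Economic MPC using a cyclic horizon with application to networked control systems. arXiv:1902.08132, 2019.

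[16] S. Wildhagen, M. A. Müller, and F. Allgöwer. Predictive control over a dynamical token bucket network. *IEEE Control Systems Letters*, 2019.
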